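# The Utility That Can Be Guaranteed in a Vast Market with Unknown Drift and Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor with logarithmic utility observes $n$ Gaussian returns of $d$ stocks over $t$ years and then holds constant investment proportions. The excess drifts are i.i.d. with variance $s^2$. The covariance matrix is unknown and arbitrary, except that the average variance is at most $\eta^2$. For centred normal drifts we show that no strategy can guarantee an expected excess growth rate above $2(n+1)ts^4/\eta^4$, however many stocks there are. For every $n$, explicit strategies come arbitrarily close to this rate as $d\to\infty$, whatever the law of the drifts. If $n$ and $d/n$ tend to infinity, it is attained asymptotically without knowledge of $s$ or $\eta$. The normal law is exceptional. If all variances are bounded and $n\ge 8$, a single strategy has utility growing linearly in $d$ for every non-normal sub-Gaussian law of the drifts.

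KEY WORDS: optimal investment, estimation effects, unknown covariance, minimax, vast portfolios, Stein's identity

## 1 Introduction

An investor in the market of Merton (1971) has to estimate both the drift and the covariance matrix of the stocks. Gandy and Veraart (2013) examined what this does to expected log-utility when the drifts are i.i.d., the data period is fixed and the number $d$ of stocks tends to infinity. Their analytic results take the covariance matrix as known, and a James-Stein strategy can then have utility of order $d$. In their simulations this strategy collapses once the covariance matrix is estimated as well. Only the $L_1$-constrained strategies remain stable.

Is this a defect of the strategies, or does an unknown covariance matrix limit what any investor can gain from a vast market? We show that there is such a limit, and we compute it.

Suppose that $n$ returns have been observed over $t$ years, that the drifts have variance $s^2$, and that the average variance of the stocks is at most $\eta^2$. We consider all strategies that are computed from the data and then held constant. We judge each by the expected excess growth rate that it guarantees over all such covariance matrices. Put $\kappa=ts^4/\eta^4$.

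There are four results. First, for centred normal drifts the best guarantee is at most $2(n+1)\kappa$ for all $d$, and it converges to this number as $d\to\infty$ (Theorem 3.1). This is the main result, and it is exact for every $n$. With a known covariance matrix the guarantee is linear in $d$ and does not depend on the sampling frequency. With an unknown one it is bounded in $d$ and grows linearly with the sampling frequency.

Second, we determine the order of this guarantee for finite $d$ and $n$. We also give a strategy without tuning parameters that is asymptotically optimal as $n,d/n\to\infty$ (Section 4).

Third, for normal drifts the guarantee is still asymptotic to $2n\kappa$ if only the correlations are unknown, provided that $n\ll d\ll n^2$ (Section 5).

Fourth, suppose that all variances are bounded, that $n\geq8$ and that the drifts are sub-Gaussian. Then utility of order $d$ can be guaranteed if and only if the drifts are not normal (Section 6).

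The closest earlier work is that of Da et al. (2024). They derive the best feasible Sharpe ratio when the pricing errors in a linear factor model (Ross, 1976) are random and have to be learnt. We assume no factor model, and our limit is caused by the unknown covariance matrix. Kan and Zhou (2007) give exact expected utilities for particular rules when $n>d+4$. Bai et al. (2009) and Ledoit and Wolf (2017) treat particular classes of estimators when $d$ and $n$ are proportional. We are not aware of an earlier exact solution over all strategies and all covariance structures.

Our lower bounds rest on two inequalities for Gaussian matrices. They come from the identity of Stein (1981) and from an ordering property of sample eigenvectors, which we derive from the eigenvector flow of Bourgade and Yau (2017). That non-normality helps to remove a nuisance is a familiar principle in regression (Reiersøl, 1950; Mackey et al., 2018; Jin et al., 2025). Section 6 applies it to unknown risk factors.

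Section 2 sets out the model and Sections 3–6 present the results. Sections 7 and 8 discuss and summarise them. The appendices contain the proofs.

## 2 Model and Known-covariance Solution

### 2.1 The Market and the Objective

There is a bond with interest rate $r$, and there are $d$ stocks with

$$dS_i/S_i=\mu_i\,dt+\sum_{j=1}^d\sigma_{ij}\,dW_j .$$

The matrix $\Sigma=\sigma\sigma^\top$ is non-random and positive definite. The excess drifts $\alpha_i=\mu_i-r$ are i.i.d. and independent of $W$. Their law $F$ has variance $s^2\in(0,\infty)$.

A past interval of length $t$ is divided into $n$ periods of length $\Delta=t/n$. The data are the excess returns $R_1,\dots,R_n\in\mathbb R^d$, where $R_{ji}=\Delta^{-1}\int dS_i/S_i-r$ and the integral is over period $j$. Given $\alpha$, they are i.i.d. $N(\alpha,\Sigma/\Delta)$. This is the usual normal model for returns. Nothing else is observed. Log-returns are covered in Section 5.

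A *strategy* $\pi\in\mathbb R^d$ is any measurable function of the data. It gives the proportions of wealth held in the stocks throughout $[0,T]$. As in Gandy and Veraart (2013, (2.1)), its expected log-utility is $\log X_0+rT+Tg(\pi,\Sigma)$, where

$$g(\pi,\Sigma)=\mathbb E\,u(\pi),\qquad u(\pi)=\pi^\top\alpha-\tfrac12\pi^\top\Sigma\pi .$$

The expectation is over $\alpha$ and the data. It exists in $[-\infty,\infty)$ because $u(\pi)\le\frac12\alpha^\top\Sigma^{-1}\alpha$.

We use three nested classes of positive definite matrices:

$$\mathcal T_d=\{\operatorname{tr}\Sigma\le\eta^2d\}\ \supset\ \mathcal B_d=\{\Sigma_{ii}\le\eta^2\ \forall i\}\ \supset\ \mathcal E_d=\{\Sigma_{ii}=\eta^2\ \forall i\}.$$

The *guaranteed growth rate* over a class $\mathcal S$ is

$$g^*(\mathcal S)=\sup_\pi\inf_{\Sigma\in\mathcal S}g(\pi,\Sigma).$$

The strategies in the supremum may depend on $F$ and $\eta$. Throughout,

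$$\tau=ts^2,\qquad q=\tau/\eta^2,\qquad \kappa=ts^4/\eta^4 .$$

An orthogonal change of coordinates in time, applied to $\sqrt\Delta(R_1,\dots,R_n)$, gives the equivalent data $Y=(Y_0,\dots,Y_{n-1})$ with

$$Y_0=\sqrt t\,\alpha+\xi_0,\qquad Y_j=\xi_j\quad(1\le j\le n-1).$$

The $\xi_j$ are i.i.d. $N(0,\Sigma)$ and independent of $\alpha$. Here $Y_0/\sqrt t$ is the sample mean. We call $Y_1,\dots,Y_{n-1}$ the residuals.

### 2.2 Known Covariance Matrix

Let $F=N(0,s^2)$ and suppose that $\Sigma$ is known. The best strategy is $\Sigma^{-1}\mathbb E(\alpha|Y)$, where $\mathbb E(\alpha|Y)=\sqrt t\,s^2(\Sigma+\tau I)^{-1}Y_0$. For $\Sigma\in\mathcal T_d$, Jensen's inequality shows that its growth rate satisfies

$$\frac{ts^4}{2}\operatorname{tr}\big[\Sigma^{-1}(\Sigma+\tau I)^{-1}\big]\ \ge\ \frac{d\kappa}{2(1+q)},\tag{2.1}$$

with equality for $\Sigma=\eta^2I$. Uncertainty about the drift alone therefore does not prevent linear growth in $d$.

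## 3 The Guaranteed Utility as $d\to\infty$

Let $C=I-\mathbf 1\mathbf 1^\top/d$ and $e=(1,0,\dots,0)^\top\in\mathbb R^n$. For $\varepsilon>0$ define

$$\pi^\varepsilon=\frac{2(n+1)\sqrt t\,s^2}{(\eta^2+\varepsilon)\,d}\;CY\big(\hat G_++\varepsilon I\big)^{-1}e,\qquad \hat G=\frac1dY^\top CY-\tau ee^\top,$$

where $\hat G_+$ is the positive part of the symmetric matrix $\hat G$.

**Theorem 3.1.** *Let $n\ge1$.*

*(i) If $F=N(0,s^2)$, then $g^*(\mathcal T_d)\le2(n+1)\kappa$ for every $d$.*

*(ii) For every $F$ with variance $s^2$ and every $\varepsilon>0$,*

$$\liminf_{d\to\infty}\ \inf_{\Sigma\in\mathcal T_d}g(\pi^\varepsilon,\Sigma)\ \ge\ \frac{2(n+1)ts^4}{(\eta^2+\varepsilon)^2}.$$

*In particular, for $F=N(0,s^2)$,*

$$\lim_{d\to\infty}g^*(\mathcal T_d)=\frac{2(n+1)\,t\,s^4}{\eta^4}.$$

The proof is in Appendix B.

**Remark 3.2.** The markets used for (i) have $2(n+1)$ equally strong factors in random directions. With fewer factors, the residuals reveal more of the factor space, which can then be hedged. With more factors, each is weaker and diversification works better.

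**Remark 3.3.** Let $P$ project onto the orthogonal complement of $\mathbf 1$ and the residuals. If $\hat G$ is positive definite and we put $\varepsilon=0$, the strategy becomes

$$\frac{2(n+1)\sqrt t\,s^2}{\eta^2}\cdot\frac{PY_0}{\|PY_0\|^2-\tau d}.$$

It holds the part of the sample mean that has shown no variance in the sample, with a scale of James-Stein type. In classification, the analogous vector is called the maximal data piling direction (Ahn and Marron, 2010).

## 4 The Projection Strategy

### 4.1 Finitely Many Stocks

For $1\le m\le\min(n-1,d-2)$, let $P_m$ project onto the orthogonal complement of $\mathbf 1,Y_1,\dots,Y_m$.

**Theorem 4.1.** *There is a constant $a=a(d,m,t,s,\eta)$ such that, for every $F$ with variance $s^2$ and every $\Sigma\in\mathcal T_d$,*

$$g(aP_mY_0,\Sigma)\ \ge\ 2m\kappa\,\frac{(1-(m+1)/d)^2}{1+4mq/d}.$$

For $m=n-1$ and $d\to\infty$ the bound tends to $2(n-1)\kappa$. A deterministic scale thus loses at most $4\kappa$ against Theorem 3.1.

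**Corollary 4.2.** *Let $F=N(0,s^2)$, $n\ge2$ and $d\ge3$. Then*

$$\frac{\bar g}{36}\le g^*(\mathcal T_d)\le\bar g,\qquad\text{where }\ \bar g=\frac\kappa2\min\Big\{4(n+1),\frac d{1+q}\Big\}.$$

### 4.2 A Strategy without Tuning Parameters

The scale can be estimated from data that have been set aside. Let $6\le h<n$, and let $w\in\mathbb R^d$ be computed from the first $n-h$ returns. Let $\bar x$ be the mean of $w^\top R_j$ over the last $h$ periods, and put

$$w^\sharp=\frac{(h-5)\,\bar x}{\Delta\sum_{j>n-h}(w^\top R_j-\bar x)^2}\;w,\qquad\theta^2(w)=\frac{(w^\top\alpha)^2}{w^\top\Sigma w}.$$

Both are defined as zero if $w=0$. The next lemma is the one-asset case of a calculation in Kan and Zhou (2007).

**Lemma 4.3.** *For every $\alpha$ and $\Sigma$,*

$$\mathbb E[u(w^\sharp)\,|\,\alpha,w]\ \ge\ \frac{h-5}{2(h-3)}\,\theta^2(w)-\frac1{2h\Delta}.$$

Take $h=\lceil\sqrt n\,\rceil$. Compute $w=P_{n-h-1}Y_0$ from the first $n-h$ returns, and let $\pi^{\rm P}=w^\sharp$. This strategy uses none of $F$, $s$ and $\eta$.

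**Theorem 4.4.** *Fix $F$, $t$ and $\eta$, and let $n\to\infty$ and $d/n\to\infty$. Then*

$$\inf_{\Sigma\in\mathcal T_d}g(\pi^{\rm P},\Sigma)\ge(2-o(1))\,n\kappa .$$

*For any fixed $c_0$, the same holds uniformly if a non-random vector $\rho$ with $\rho^\top\Sigma^{-1}\rho\le c_0$ is added to $\alpha$.*

By Theorem 3.1(i), the constant $2$ cannot be improved. The last statement allows for risk premia that depend on $\Sigma$ and have a bounded Sharpe ratio. The results of this section are proved in Appendix C.

## 5 Known and Equal Variances

In the class $\mathcal E_d$ only the correlations are unknown. This class contains the equicorrelated markets of Gandy and Veraart (2013). Here the log-returns differ from $\Delta R_j$ by a known constant, so the two kinds of data are equivalent.

**Theorem 5.1.** *Let $F=N(a_0,s^2)$. For every integer $k\ge n+5$ and every $\delta\in(0,\eta^2/2)$, with $\omega^2=\eta^2-2\delta$,*

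$$g^*(\mathcal E_d)\le\frac{a_0^2}{2\delta}+\frac{ts^4}{2(k-n-1)}\left[\frac{k^2}{\omega^4}+\frac{2(n+2)\,d}{\delta\,\omega^2(k-n-4)}\right].$$

**Corollary 5.2.** *Fix $t$, $\eta$ and a normal law $F$.*

*(i) If $d/n\to\infty$ and $d/n^2\to0$, then $g^*(\mathcal E_d)\sim2n\kappa$.*

*(ii) If $n$ is fixed, then $g^*(\mathcal E_d)=O(d^{1/3})$.*

Appendix D contains the proofs.

## 6 Non-normal Drifts: The Contour Strategy

Let $n\ge8$. From the first two returns form

$$y_i=\frac{R_{1i}+R_{2i}}2+\mathrm i\,\frac{R_{1i}-R_{2i}}2,\qquad\hat M(z)=\frac1d\sum_{i=1}^de^{zy_i}\quad(z\in\mathbb C).$$

The imaginary part removes the bias caused by the normal noise, a device due to Stefanski (1989). For a positively oriented circle $\gamma$, define $w_\gamma\in\mathbb R^d$ by

$$w_{\gamma,i}=\frac1d\operatorname{Re}\frac1{2\pi\mathrm i}\oint_\gamma\frac{e^{zy_i}}{\hat M(z)}\,dz,$$

with $w_\gamma=0$ if $\hat M$ has a zero on $\gamma$. Let $\gamma_1,\gamma_2,\dots$ list the circles with rational centre and radius. With $h=n-2$, the *contour strategy* is

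$$\pi^{\rm C}=\sum_{l=1}^d2^{-l}\,w_{\gamma_l}^\sharp .$$

It uses neither $F$ nor $\eta$.

**Theorem 6.1.** *Let $n\ge8$. Suppose that $M(z)=\mathbb Ee^{z\alpha_1}$ exists for all $z\in\mathbb C$ and has a zero. Then*

$$\liminf_{d\to\infty}\ \frac1d\inf_{\Sigma\in\mathcal B_d}g(\pi^{\rm C},\Sigma)>0 .$$

*Moreover, $g(\pi^{\rm C},\Sigma)\ge-1/(2(n-2)\Delta)$ for all $F$, $d$ and $\Sigma$.*

The proof in Appendix E takes a small circle $\gamma$ around a zero of $M$. With probability bounded away from zero, the excess drift of $w_\gamma$ is close to the number of zeros inside $\gamma$, while its variance is $O(1/d)$.

**Corollary 6.2.** *Let $n\ge8$ be fixed, and suppose that $\mathbb Ee^{c\alpha_1^2}<\infty$ for some $c>0$. If $F$ is normal, then $g^*(\mathcal B_d)$ and $g^*(\mathcal E_d)$ are $O(d^{1/3})$. Otherwise both are of exact order $d$.*

## 7 Discussion

For an illustration take centred normal drifts with $s=0.02$, $\eta=0.4$ and $t=4$. With daily data ($n=1008$), at most about $5\%$ of excess growth per year can be guaranteed over $\mathcal T_d$. With monthly data ($n=48$), the figure is about $0.25\%$. The sample mean is the same in both cases, so the difference is due entirely to what is learnt about risk.

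The criterion $g$ is also the expected out-of-sample mean-variance utility of Kan and Zhou (2007) at unit risk aversion. The results therefore apply to that one-period problem. For other levels of risk aversion, the strategies and values are divided by the risk aversion.

The upper bounds concern the worst covariance matrix, and an investor who knows more about $\Sigma$ can do better. They also concern strategies fixed at time $0$. Continuous observation of prices would reveal $\Sigma$ and lead back to (2.1).

The exact constant for fixed $n$ is proved for $\mathcal T_d$ only, and Theorem 6.1 for $\mathcal B_d$ only. The constant in Theorem 6.1 may be extremely small, so we do not propose the contour strategy for practical use. When $d$ and $n$ are proportional, we have determined $g^*(\mathcal T_d)$ only up to a constant factor.

## 8 Conclusions

For centred normal drifts and an unknown covariance matrix with bounded average variance, a vast market guarantees the excess growth rate $2(n+1)ts^4/\eta^4$ in the limit, and no more. By (2.1), this is what $4(n+1)(1+q)$ stocks would give if they were known to be independent with variance $\eta^2$. The rate is approached by projecting the sample mean away from the residuals. No other drift law with the same variance gives a lower limit. If the variances are bounded and $n\ge8$, the normal law is the only sub-Gaussian law that rules out utility of order $d$.

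## A Two Inequalities for Gaussian Matrices

In this appendix $X$ is a $d\times m$ matrix with i.i.d. $N(0,A)$ columns, and $m\le d$.

**Lemma A.1.** *Let $A$ be positive definite. Let $x_1<\dots<x_m$ be the non-zero eigenvalues of $XX^\top$, with unit eigenvectors $v_1,\dots,v_m$. Then $\mathbb E(v_i^\top Av_i\,|\,x_1,\dots,x_m)$ is non-decreasing in $i$.*

*Proof.* For $y\in\mathbb R^d$, give the orthogonal matrix $O=(o_1,\dots,o_d)$ the law whose density with respect to Haar measure is proportional to

$$\exp\Big(-\tfrac12\sum_jy_j\,o_j^\top A^{-1}o_j\Big).$$

Let $f_i(y)$ be the mean of $o_i^\top Ao_i$ under this law. It is continuous in $(y,A)$.

The density of $X$ is proportional to $\exp(-\frac12\operatorname{tr}A^{-1}XX^\top)$, and Lebesgue measure is invariant under $X\mapsto OX$. Hence the conditional expectation in the lemma is $f_{d-m+i}(0,\dots,0,x_1,\dots,x_m)$. It suffices to show that $f_1(y)\le\dots\le f_d(y)$ whenever $y_1\le\dots\le y_d$. By continuity we may assume that $A$ has distinct eigenvalues.

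Let $Z(\vartheta)=-A^{-1}+B(\vartheta)$ for $\vartheta\in[0,1]$. Here $B$ is a symmetric matrix Brownian motion whose entries have variance $\vartheta$ off the diagonal and $2\vartheta$ on it. By Bourgade and Yau (2017, Theorem 2.3), the eigenvalues $y_1(\vartheta)<\dots<y_d(\vartheta)$ of $Z$ never collide. By the same theorem, given their paths, the eigenvectors can be taken to solve

$$do_i=\sum_{j\ne i}\frac{o_j\,d\tilde B_{ij}}{y_i-y_j}-\frac12\sum_{j\neq i}c_{ij}\,o_i\,d\vartheta,\qquad c_{ij}=(y_i-y_j)^{-2},$$

where the $\tilde B_{ij}=\tilde B_{ji}$, $i<j$, are independent standard Brownian motions. By Itô's formula, the conditional means $p_i(\vartheta)$ of $o_i^\top Ao_i$ given the eigenvalue paths satisfy

$$p_i'=\sum_{j\ne i}c_{ij}(p_j-p_i).$$

The differences $\delta_i=p_{i+1}-p_i$ therefore solve a linear system with continuous coefficients. The coefficient of $\delta_l$ in $\delta_i'$ is

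$$\sum_{j>l}(c_{i+1,j}-c_{ij})\quad\text{if }l>i,\qquad\qquad\sum_{j\le l}(c_{ij}-c_{i+1,j})\quad\text{if }l<i .$$

Both are non-negative because the $y_j$ are ordered. So the system preserves non-negativity. At time $0$ the $p_i$ are the eigenvalues of $A$ in increasing order. Hence $p_1(1)\le\dots\le p_d(1)$.

The density of $Z(1)$ is proportional to $\exp(-\frac14\operatorname{tr}Z^2-\frac12\operatorname{tr}A^{-1}Z)$. It follows that $\mathbb E(p_i(1)\,|\,y(1))=f_i(y(1))$. Since $y(1)$ has a positive density on $\{y_1<\dots<y_d\}$, the claim holds for almost every ordered $y$. By continuity it holds for all of them. □

**Lemma A.2.** *Let $A$ be positive semidefinite and $\varepsilon>0$. Put $K=(X^\top X+\varepsilon I)^{-1}$ and $H=X^\top AX$. Let $P$ project onto the orthogonal complement of the columns of $X$. Then*

$$(\operatorname{tr}A+\varepsilon)\,\mathbb E\operatorname{tr}K-(m+1)\,\mathbb E\operatorname{tr}(KHK)\ \ge\ m,\tag{A.1}$$

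$$\mathbb E\operatorname{tr}\big[(PAP)^2\big]\ \le\ \frac{(\operatorname{tr}A)^2}{4m}.\tag{A.2}$$

The left side of (A.2) is the mean squared Frobenius error of the Gaussian Nyström approximation of $A$. See Tropp et al. (2017) for other bounds on this approximation. Equality holds in (A.2) for a projection of rank $2m$.

*Proof.* Let $\Phi$ be a smooth $d\times m$ matrix function of $X$ with polynomially bounded derivatives. Stein's identity reads

$$\mathbb E\operatorname{tr}(X^\top\Phi)=\mathbb E\sum_{a,b,j}A_{ab}\frac{\partial\Phi_{aj}}{\partial X_{bj}} .$$

A term $L\,dX\,N$ in $d\Phi$ contributes $\operatorname{tr}(AL)\operatorname{tr}N$ to the sum. A term $L\,dX^\top N$ contributes $\operatorname{tr}(L^\top AN)$. Put $Q_\varepsilon=XKX^\top$ and $P_\varepsilon=I-Q_\varepsilon$. Both are positive semidefinite, and $\operatorname{tr}(AQ_\varepsilon)=\operatorname{tr}(KH)$.

For (A.1) we may assume by continuity that $A$ is positive definite. Take $\Phi=XK$. Then

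$$d\Phi=P_\varepsilon\,dX\,K-XK\,dX^\top XK,\qquad\operatorname{tr}(X^\top\Phi)=m-\varepsilon\operatorname{tr}K.$$

Stein's identity gives

$$m=\mathbb E\big[(\operatorname{tr}A+\varepsilon)\operatorname{tr}K-\operatorname{tr}(KH)\operatorname{tr}K-\operatorname{tr}(KHK)\big].\tag{A.3}$$

In the notation of Lemma A.1, put

$$k_i=\frac1{x_i+\varepsilon},\qquad b_i=\frac{x_i}{x_i+\varepsilon}\,\mathbb E(v_i^\top Av_i\,|\,x_1,\dots,x_m).$$

The $k_i$ decrease, and by Lemma A.1 the $b_i$ increase. Chebyshev's sum inequality yields

$$\mathbb E[\operatorname{tr}(KH)\operatorname{tr}K]=\mathbb E\Big[\sum_ib_i\sum_ik_i\Big]\ge m\,\mathbb E\sum_ib_ik_i=m\,\mathbb E\operatorname{tr}(KHK).$$

Together with (A.3), this proves (A.1).

For (A.2) take $\Phi=P_\varepsilon AX$. Then

$$d\Phi=P_\varepsilon A\,dX-P_\varepsilon\,dX\,KH-XK\,dX^\top P_\varepsilon AX,\qquad\operatorname{tr}(X^\top\Phi)=\varepsilon\operatorname{tr}(AQ_\varepsilon).$$

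We have $\operatorname{tr}(AP_\varepsilon A)=\operatorname{tr}[(P_\varepsilon A)^2]+\operatorname{tr}(Q_\varepsilon AP_\varepsilon A)$, so Stein's identity becomes

$$m\,\mathbb E\operatorname{tr}[(P_\varepsilon A)^2]+(m-1)\,\mathbb E\operatorname{tr}(Q_\varepsilon AP_\varepsilon A)=\mathbb E\big[(\operatorname{tr}(AP_\varepsilon)+\varepsilon)\operatorname{tr}(AQ_\varepsilon)\big].$$

The second term on the left is non-negative. The two factors on the right sum to $\operatorname{tr}A+\varepsilon$, so their product is at most $(\operatorname{tr}A+\varepsilon)^2/4$. As $\varepsilon\to0$ we have $P_\varepsilon\to P$, and bounded convergence gives (A.2). □

## B Proof for the Guaranteed Utility

**Lemma B.1.** *Let $F=N(0,s^2)$, $n+2\le k\le d$ and $\lambda,\delta>0$. Let $\Pi$ be a uniformly distributed orthogonal projection of rank $k$, independent of $\alpha$. For every strategy $\pi$,*

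$$\mathbb E\,g(\pi,\lambda\Pi+\delta I)\le\frac{ts^4d^2}{2\lambda(\lambda+\tau)(k-n-1)} .$$

*Proof.* Since $u(\pi)\le\|\alpha\|^2/(2\delta)$, we may replace $\pi$ by $\pi\,\mathbb I(\|\pi\|\le L)$ and let $L\to\infty$. So assume that $\pi$ is bounded. We have

$$u(\pi)\le u_0(\pi):=\pi^\top\alpha-\tfrac\lambda2\|\Pi\pi\|^2 .$$

The data are the sum of data with covariance matrix $\lambda\Pi$ and independent noise with covariance matrix $\delta I$. We condition on this noise. It then suffices to bound $\mathbb Eu_0(\pi)$ when $\pi$ is a bounded function of data $Y$ with $\xi_j\sim N(0,\lambda\Pi)$.

We first reduce to $\pi\in\operatorname{span}(Y)$. The law of $\Xi=(\alpha,\Pi,Y)$ is invariant under the orthogonal group. Let $J_Y$ be the reflection that fixes $\operatorname{span}(Y)$ and reverses its orthogonal complement. The map $\Psi(\Xi)=J_Y\cdot\Xi$ commutes with the group action. Thus, for an independent Haar matrix $O$,

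$$\Psi(\Xi)\overset{\mathcal L}=\Psi(O\cdot\Xi)=(OJ_Y)\cdot\Xi\overset{\mathcal L}=\Xi .$$

As $\Psi$ leaves $Y$ unchanged, $\mathbb Eu_0(\pi)=\mathbb Eu_0(J_Y\pi)$. By concavity, the strategy $(\pi+J_Y\pi)/2\in\operatorname{span}(Y)$ does at least as well as $\pi$.

Let $Q$ project onto the span of the residuals. This is an $(n-1)$-dimensional subspace of the range of $\Pi$. Write $\pi=p+a(I-Q)Y_0$ with $p=Qp$ and $a\in\mathbb R$. Put

$$\varphi=\frac\tau{\tau+\lambda},\qquad U=\|(\Pi-Q)Y_0\|^2,\qquad V=\|(I-\Pi)Y_0\|^2 .$$

Since $\sqrt t\,\mathbb E(\alpha|\Pi,Y)=\varphi\Pi Y_0+(I-\Pi)Y_0$,

$$\mathbb E(u_0(\pi)|\Pi,Y)=\frac{\varphi\,p^\top QY_0+a(\varphi U+V)}{\sqrt t}-\frac\lambda2\big(\|p\|^2+a^2U\big)\le\frac1{2t\lambda}\left[\varphi^2\|QY_0\|^2+\frac{(\varphi U+V)^2}U\right].$$

The variables

$$\|QY_0\|^2\sim(\tau+\lambda)\chi^2_{n-1},\qquad U\sim(\tau+\lambda)\chi^2_{k-n+1},\qquad V\sim\tau\chi^2_{d-k}$$

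are independent. The last bracket therefore has mean

$$\frac{\tau^2}{\tau+\lambda}\left[2d-k+\frac{(d-k)(d-k+2)}{k-n-1}\right]=\frac{\tau^2}{\tau+\lambda}\cdot\frac{d^2-(n+1)(2d-k)+2(d-k)}{k-n-1}.$$

The last numerator is at most $d^2$, and $\tau^2/t=ts^4$. □

*Proof of Theorem 3.1(i).* If $d<2(n+1)$, take $\Sigma=\eta^2I$ and use the case of equality in (2.1). Otherwise take $k=2(n+1)$, $0<\delta<\eta^2$ and $\lambda=(\eta^2-\delta)d/k$. Then $\lambda\Pi+\delta I\in\mathcal T_d$, and Lemma B.1 gives

$$g^*(\mathcal T_d)\le\frac{ts^4k^2}{2(\eta^2-\delta)^2(k-n-1)}=\frac{2(n+1)ts^4}{(\eta^2-\delta)^2}.$$

Let $\delta\to0$. □

*Proof of Theorem 3.1(ii).* Put

$$X=\frac{C(\xi_0,\dots,\xi_{n-1})}{\sqrt d},\qquad A=\frac{C\Sigma C}d,\qquad\nu=\sqrt{\frac td}\,C\alpha,\qquad c=\frac{2(n+1)}{\eta^2+\varepsilon}.$$

Then $X$ is as in Appendix A with $m=n$ and $\operatorname{tr}A\le\eta^2$, and $CY/\sqrt d=X+\nu e^\top$. Let $w=c(\hat G_++\varepsilon I)^{-1}e$, so that $\|w\|\le c/\varepsilon$. We have

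$$u(\pi^\varepsilon)=s^2w^\top\big(X^\top\nu+\|\nu\|^2e\big)-\frac{ts^4}2\big\|A^{1/2}(X+\nu e^\top)w\big\|^2 .\tag{B.1}$$

All limits below are as $d\to\infty$ and are uniform over $\mathcal T_d$. The vector $\nu$ is independent of $X$ and $\mathbb E\nu\nu^\top=\tau C/d$. Hence

$$\mathbb E\|X^\top\nu\|^2=n\,\mathbb E\nu^\top A\nu\le n\tau\eta^2/d .$$

By the law of large numbers, $\|\nu\|^2\to\tau$ in $L^1$. Therefore $\hat G-X^\top X\to0$ in $L^1$. The map $G\mapsto(G_++\varepsilon I)^{-1}$ is bounded and Lipschitz, so $w-cKe\to0$ in $L^2$. Also $\mathbb E(\operatorname{tr}H)^2\le3n^2\eta^8$. By the Cauchy-Schwarz inequality, (B.1) now gives

$$g(\pi^\varepsilon,\Sigma)=\frac{ts^4}2\,\mathbb E\big[2c\,e^\top Ke-c^2e^\top KHKe\big]+o(1).$$

The columns of $X$ are exchangeable, so the expectation equals

$$\frac{2c}{n(\eta^2+\varepsilon)}\,\mathbb E\big[(\eta^2+\varepsilon)\operatorname{tr}K-(n+1)\operatorname{tr}(KHK)\big].$$

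By (A.1), this is at least $2c/(\eta^2+\varepsilon)=4(n+1)/(\eta^2+\varepsilon)^2$. □

## C Proofs for the Projection Strategy

*Proof of Theorem 4.1.* Let $w=P_mY_0$. The projection $P_m$ has rank $d-1-m$, annihilates $\mathbf 1$, and is independent of $(\alpha,\xi_0)$. Apply (A.2) with $A=C\Sigma C$ and $X=C(Y_1,\dots,Y_m)$, for which $PAP=P_m\Sigma P_m$. We obtain

$$\mathbb Ew^\top\alpha=\sqrt t\,s^2(d-1-m),\tag{C.1}$$

$$\mathbb Ew^\top\Sigma w=\tau\,\mathbb E\operatorname{tr}(P_m\Sigma)+\mathbb E\operatorname{tr}[(P_m\Sigma P_m)^2]\le\tau\eta^2d+\frac{\eta^4d^2}{4m}.\tag{C.2}$$

Take for $a$ the right side of (C.1) divided by the right side of (C.2). □

*Proof of Corollary 4.2.* The upper bound follows from Theorem 3.1(i) and from (2.1) with $\Sigma=\eta^2I$. For the lower bound take $m=\min(n-1,\lfloor d/3\rfloor)$ in Theorem 4.1. Then $1-(m+1)/d\ge1/3$ and $m\ge\min((n+1)/3,d/5)$. Hence

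$$\frac1{4m}+\frac qd\le4\max\Big\{\frac1{4(n+1)},\frac{1+q}d\Big\},$$

and the bound in Theorem 4.1 is at least $\bar g/36$. □

*Proof of Lemma 4.3.* Let $w\ne0$ and $v=w^\top\Sigma w$. Given $(\alpha,w)$, we have $\bar x\sim N(w^\top\alpha,v/(h\Delta))$. The denominator of $w^\sharp$ is an independent $v\chi^2_{h-1}$ variable. The first two inverse moments of $\chi^2_{h-1}$ are $1/(h-3)$ and $1/((h-3)(h-5))$. So the conditional mean of $u(w^\sharp)$ equals

$$\frac{h-5}{2(h-3)}\Big(\theta^2(w)-\frac1{h\Delta}\Big).$$

This implies the stated bound, which is trivial for $w=0$. □

*Proof of Theorem 4.4.* By the Cauchy-Schwarz inequality, $\mathbb E\theta^2(w)\ge(\mathbb Ew^\top\alpha)^2/\mathbb Ew^\top\Sigma w$. Use (C.1) and (C.2) with $m=n-h-1$ and with $(n-h)\Delta$ in place of $t$. This gives $\mathbb E\theta^2(w)\ge(4-o(1))n\kappa$. Since $1/(h\Delta)\le\sqrt n/t$, Lemma 4.3 proves the first claim.

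Adding $\rho\neq0$ to $\alpha$ does not decrease the mean in (C.1). It increases the mean in (C.2) by at most

$$t\,\mathbb E\rho^\top P_m\Sigma P_m\rho\le t\big(\mathbb E\operatorname{tr}[(P_m\Sigma P_m)^2]\big)^{1/2}\big(\mathbb E\|P_m\rho\|^4\big)^{1/2}.\tag{C.3}$$

Let $\ell^2=\rho^\top\Sigma^{-1}\rho$. For $1\le j\le m$ write $Y_j=z_j\rho/\ell+Y_j'$, where $z_j=\rho^\top\Sigma^{-1}Y_j/\ell$ is standard normal and independent of $Y'_j$. As $P_m\sum_jz_jY_j=0$,

$$P_m\rho=-P_m\frac{\ell\sum_jz_jY_j'}{\|z\|^2}.$$

Given $z$, the fraction is a centred normal vector with covariance matrix at most $c_0\Sigma/\|z\|^2$. Hence

$$\mathbb E\|P_m\rho\|^4\le\frac{3c_0^2\eta^4d^2}{(m-2)(m-4)}.$$

By (A.2), the right side of (C.3) is $O(d^2m^{-3/2})$. This is negligible compared with the bound in (C.2). □

## D Proofs for Equal Variances

*Proof of Theorem 5.1.* Let $B$ be a $d\times k$ matrix, independent of $\alpha$, whose rows $\beta_i$ are i.i.d. uniform on the sphere of radius $\omega$. Put

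$$\Sigma=BB^\top+\delta(I+\mathbf 1\mathbf 1^\top)\in\mathcal E_d .$$

We bound the average of $g(\pi,\Sigma)$ over $B$. As in Lemma B.1 we may assume that $\pi$ is bounded.

Write $\alpha=a_0\mathbf 1+\nu$ and $\xi_j=BZ_j+N_j$, with independent $Z_j\sim N(0,I_k)$ and $N_j\sim N(0,\delta(I+\mathbf 1\mathbf 1^\top))$. Let $\mathcal G$ be generated by all $Z_j$ and $N_j$, together with $\sqrt t\,\nu+BZ_0$ and $BZ_1,\dots,BZ_{n-1}$. Then $\pi$ is $\mathcal G$-measurable. For every $\ell\in\mathbb R^k$, completing two squares gives

$$u(\pi)\le\frac{a_0^2}{2\delta}+\frac{\|\ell\|^2}2+\pi^\top(\nu-B\ell)-\frac\delta2\|\pi\|^2 .$$

If $\ell$ is a square-integrable function of the $Z_j$, it follows that

$$\mathbb Eu(\pi)\le\frac{a_0^2}{2\delta}+\frac{\mathbb E\|\ell\|^2}2+\frac d{2\delta}\,\mathbb E\big[\mathbb E(\nu_1-\beta_1^\top\ell\,|\,\mathcal G)^2\big].\tag{D.1}$$

Let $z$ be the component of $Z_0$ orthogonal to $Z_1,\dots,Z_{n-1}$. Then $\mathbb E\|z\|^{-2}=1/(k-n-1)$. Let $\beta'$ be the projection of $\beta_1$ on the span of $Z_1,\dots,Z_{n-1}$, and put

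$$b=\beta_1^\top z/\|z\|,\qquad V=\omega^2-\|\beta'\|^2-b^2,\qquad p=k-n .$$

Given the $Z_j$, the information in $\mathcal G$ about $(\nu_1,\beta_1)$ consists of $\beta'$ and $y=\sqrt t\,\nu_1+\|z\|b$. The pair $(\beta',b)$ has a density proportional to $V^{(p-2)/2}$. Its negative logarithmic derivative in $b$ is $\psi=(p-2)b/V$.

For a smooth compactly supported $f(y,\beta')$, integration by parts conditionally on the $Z_j$ gives

$$\mathbb E(\nu_1f)=\sqrt t\,s^2\,\mathbb E\,\partial_yf,\qquad\mathbb E(\psi f)=\|z\|\,\mathbb E\,\partial_yf .$$

Thus $\mathbb E(\nu_1|\mathcal G)=\sqrt t\,s^2\,\mathbb E(\psi|\mathcal G)/\|z\|$. Choose $\ell=\sqrt t\,s^2kz/(\omega^2\|z\|^2)$. By Jensen's inequality,

$$\mathbb E\|\ell\|^2=\frac{ts^4k^2}{\omega^4(k-n-1)},\qquad\mathbb E\big[\mathbb E(\nu_1-\beta_1^\top\ell\,|\,\mathcal G)^2\big]\le\frac{ts^4}{k-n-1}\,\mathbb E\Big(\psi-\frac{kb}{\omega^2}\Big)^2 .$$

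We have $\mathbb Eb^2=\omega^2/k$ and $\mathbb Eb\psi=1$. To find $\mathbb E\psi^2$, write $\beta_1=\omega\Gamma/\|\Gamma\|$ with $\Gamma$ standard normal. In suitable coordinates, $\omega^2b^2/V^2=\|\Gamma\|^2\Gamma_1^2/U^2$, where $U\sim\chi^2_p$ is independent of $\Gamma_1$. This ratio is scale invariant and so independent of $\|\Gamma\|$. Hence

$$\mathbb E\frac{\omega^2b^2}{V^2}=\frac{\mathbb E(\Gamma_1^2/U^2)}{\mathbb E\|\Gamma\|^{-2}}=\frac{k-2}{(p-2)(p-4)},$$

and

$$\mathbb E\Big(\psi-\frac{kb}{\omega^2}\Big)^2=\frac{(p-2)(k-2)}{\omega^2(p-4)}-\frac k{\omega^2}=\frac{2(n+2)}{\omega^2(k-n-4)}.$$

Substituting in (D.1) completes the proof. □

*Proof of Corollary 5.2.* In (i) we have $n\to\infty$. For the upper bound take $k=2n$, pass to the limit, and then let $\delta\to0$. The lower bound is Theorem 4.1 with $m=n-1$. For (ii) take $k=n+5+\lceil d^{1/3}\rceil$ and $\delta=\eta^2/4$. □

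## E Proofs for the Contour Strategy

*Proof of Theorem 6.1.* The function $u$ is concave with $u(0)=0$, and $(h-5)/(h-3)\ge1/3$. So Lemma 4.3 gives

$$g(\pi^{\rm C},\Sigma)\ge\frac16\sum_{l=1}^d2^{-l}\,\mathbb E\theta^2(w_{\gamma_l})-\frac1{2(n-2)\Delta}.$$

This proves the second claim. For the first, it suffices to find one circle $\gamma$ in the list and a constant $c>0$ such that $\mathbb E\theta^2(w_\gamma)\ge cd$ for all large $d$ and all $\Sigma\in\mathcal B_d$. The constants below depend only on $F$, $\eta$ and $\Delta$.

Write $y_i=\alpha_i+\zeta_i$. The vector $\zeta$ is independent of $\alpha$. The real and imaginary parts of $\zeta_i$ are independent $N(0,\Sigma_{ii}/(2\Delta))$ variables. Hence

$$\mathbb Ee^{z\zeta_i}=1,\qquad\mathbb E|e^{z\zeta_i}|^2\le e^{|z|^2\eta^2/\Delta}.$$

Let $\sigma_i$ be the $i$th row of $\sigma$, so that $\|\sigma_i\|\le\eta$. Define the entire functions

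$$L(z)=\frac1d\sum_ie^{z\zeta_i},\qquad\Lambda(z)=\frac1d\sum_i\sigma_ie^{z\zeta_i},$$

and define $D_0,D_1,D_2$ by

$$\hat M=ML+D_0,\qquad\frac1d\sum_i\alpha_ie^{zy_i}=M'L+D_1,\qquad\frac1d\sum_i\sigma_ie^{zy_i}=M\Lambda+D_2 .$$

Given $\zeta$, each $D_j(z)$ is an average of independent centred terms. So $\mathbb E\|D_j(z)\|^2=O(1/d)$, locally uniformly in $z$.

Let $M(z_0)=0$. On the disc of radius $1$ around $z_0$, a holomorphic function and its derivative are bounded by a constant times its $L^2$-norm on the disc of radius $2$. Therefore

$$\Theta=\sup_{|z-z_0|\le1}\Big(|L|+|L'|+\|\Lambda\|+\sqrt d\sum_{j=0}^2\|D_j\|\Big)$$

has a bounded mean. Since $\mathbb EL(z_0)=1$ and $\mathbb E|L(z_0)|^2$ is bounded, the Paley-Zygmund inequality gives $\mathbb P(|L(z_0)|\ge1/2)\ge2p$ for a constant $p>0$. By Markov's inequality there is a constant $b\ge1$ such that the event

$$\Omega_0=\{|L(z_0)|\ge1/2,\ \Theta\le b\}$$

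has probability at least $p$. On $\Omega_0$ we have $|L|\ge1/4$ on the disc $|z-z_0|\le1/(4b)$.

Fix a circle $\gamma$ from the list that lies in this disc, surrounds $z_0$ and meets no zero of $M$. Let $N\ge1$ be the number of zeros of $M$ inside it, counted with multiplicity. On $\Omega_0$, for large $d$, the function $\hat M$ is bounded away from zero on $\gamma$. The argument principle and Cauchy's theorem then give

$$w_\gamma^\top\alpha=\operatorname{Re}\frac1{2\pi\mathrm i}\oint_\gamma\frac{M'}M\,dz+O(d^{-1/2})=N+O(d^{-1/2}),$$

$$\sigma^\top w_\gamma=\operatorname{Re}\frac1{2\pi\mathrm i}\oint_\gamma\frac\Lambda L\,dz+O(d^{-1/2})=O(d^{-1/2}),$$

where the errors in the second line are in Euclidean norm. Thus $\theta^2(w_\gamma)$ is at least a constant times $d$ on $\Omega_0$. □

*Proof of Corollary 6.2.* We have $g^*(\mathcal B_d)\le g^*(\mathcal E_d)$, so the normal case is Corollary 5.2(ii). For the other case we use a classical argument. The sub-Gaussian assumption makes $M$ entire of order at most $2$. If $M$ had no zero, Hadamard's factorisation theorem would make it the exponential of a quadratic polynomial, and $F$ would be normal. So Theorem 6.1 applies and gives a lower bound of order $d$. Finally, the choice $\Sigma=\eta^2I$ shows that $g^*(\mathcal E_d)\le d\,\mathbb E\alpha_1^2/(2\eta^2)$. □
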